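# A Faster Pseudo-Polynomial Algorithm for a Production-Transportation Problem by Min-Plus Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno and Utsunomiya solved the concave production-transportation problem with two factories, $m-2$ warehouses and $n$ terminals by $O(C)$ shortest path computations, where $C$ is the length of the range of a factory's output. For $m=\Theta(n)$ these take $O(Cn^2)$ operations. We give a randomized algorithm that always finds a global optimum. For $m=\Theta(n)$ and fixed $\delta>0$, it needs $Cn^2/2^{\Omega(\sqrt{\log n})}$ expected operations if $C\ge n^{1+\delta}$, or if $C\ge n^{\delta}$ and the data are polynomially bounded. We also prove that instances with $m,n,C\le k$ and quadratic production cost can be solved in truly subcubic time in $k$ if and only if min-plus matrix products can.

**Key words:** Global optimization, production-transportation problem, parametric minimum cost flow, min-plus product, pseudo-polynomial algorithm.

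## 1. Introduction

Consider a firm that serves $n$ terminals from two factories and $m-2$ warehouses. The warehouse stocks are fixed, so the firm must decide how to divide the remaining demand between the factories and how to route the goods. Shipping costs are linear and the production cost $g$ is concave. A locally optimal plan therefore need not be globally optimal.

Without warehouses, the problem is strongly polynomial for any fixed number of factories (Tuy et al. [20]). With warehouses, it is a capacitated flow problem with one concave arc, for which Klinz and Tuy [12] gave a pseudo-polynomial algorithm. Kuno and Utsunomiya [13, Theorem 4.1] improved their bound to
$$O(C\,S(m,n)+T(m,n)) \tag{1.1}$$
operations and $O(C)$ evaluations of $g$. Here $C$ is the length of the range of a factory's output, $S(m,n)=O(mn+(m+n)\log(m+n))$ is the cost of a shortest path computation, and $T(m,n)$ is that of a linear transportation problem.

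The number of augmentations in such methods is exponential on Zadeh's networks [24], although its expectation is polynomial under random perturbation of the costs [5]. For polynomially bounded data, $T(m,n)$ is now almost linear in $mn$ [3, 7]; see also the recent preprint [25]. This does not reduce the first term of (1.1), since a linear flow algorithm still reads the cost matrix at every output level. Techniques for unbalanced transportation problems [4, 19] lower the cost of an augmentation to $\min\{m,n\}^2$, up to logarithmic factors. For $m=\Theta(n)$, however, we know of no earlier bound below $Cn^2$ for general costs.

In this paper we treat $R$ output levels simultaneously, where $2\le R\le\min\{m,n,C\}$, and replace (1.1) by an expected
$$\tilde O\big(Cmn/2^{\Omega(\sqrt{\log R})}\big)+O(R\,T(m,n)) \tag{1.2}$$
operations. Throughout, $\tilde O$ hides powers of $\log(m+n)$, and logarithms are binary. Thus, for large $R$, an augmentation costs less on average than reading the cost matrix. The saving becomes a power of $R$ if the shipping costs take few distinct values, or if a truly subcubic min-plus algorithm is supplied.

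Our main tool is a reduction of many shortest path problems to min-plus products. The problems share a dense matrix, but they may differ at every node and their shortest paths may have many arcs. Several ingredients come from earlier work:

- Thin min-plus products go back to Fredman [10], and we compute them by the algorithms of Williams [22] and Chan and Williams [6]. Larsen and Williams [14] obtained a similar saving for online Boolean matrix-vector products.
- Restricting a search to the cheapest arcs of each node, and settling nodes in batches, appear in Spira [18] and Spencer [17].
- Our sampling step is in the spirit of Clarkson [8].

Section 2 reduces the problem to shortest path searches. Section 3 shows how to perform many searches together. Section 4 gives the algorithm, the main theorem and a converse reduction. Section 5 treats capacitated networks, and Section 6 discusses the limits of the results.

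## 2. Reduction to Shortest Path Searches

Sources 1 and 2 are factories with capacities $a_1,a_2$. Source $i\ge3$ is a warehouse with supply $a_i$, and terminal $j$ has demand $b_j$. These numbers and the unit shipping costs $c_{ij}$ are nonnegative integers. Put
$$d=\sum_j b_j-\sum_{i\ge3}a_i,\qquad \ell=\max\{0,d-a_2\},\qquad u=\min\{a_1,d\},\qquad C=u-\ell .$$
For $\ell\le y\le u$, let $f(y)$ be the optimal value of
$$(\mathrm{TP}(y))\quad\left|\ \begin{array}{ll}\text{minimize}&\sum_{i,j}c_{ij}x_{ij}\\[2pt] \text{subject to}&\sum_jx_{1j}=y,\quad \sum_jx_{2j}=d-y,\quad \sum_jx_{ij}=a_i\ \ (i\ge3),\\[2pt] &\sum_ix_{ij}=b_j\ \ (j=1,\dots,n),\quad x\ge0.\end{array}\right.$$
As in [13], the production-transportation problem amounts to
$$(\mathrm{TP})\qquad \text{minimize }\{F(y)=f(y)+g(y,d-y)\mid \ell\le y\le u\}.$$
We charge unit cost for an arithmetic operation, a comparison, an operation on indices, or the drawing of a random index.

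A *state* at an integer $y$ consists of an integral feasible solution $x$ of $(\mathrm{TP}(y))$ whose support is a forest, together with potentials $\alpha_i,\beta_j$ such that
$$w_{ij}:=c_{ij}+\alpha_i-\beta_j\ge0,\qquad w_{ij}=0\ \text{ if } x_{ij}>0. \tag{2.1}$$
By complementary slackness, $x$ is optimal. We let $T(m,n)$ bound the expected cost of computing a state.

The residual network of a state has a forward arc $(i,j)$ of length $w_{ij}$ for every source $i$ and terminal $j$. It also has a *return arc* $(j,i)$ of length zero whenever $x_{ij}>0$. Dijkstra's algorithm from source 1 takes the following form.

**Reference search.** Initially all terminals are *open*, and only source 1 is *reached*, with $\rho_1=0$. Repeat $n$ times:

1° For every open $j$, let $\lambda_j=\min\{\rho_i+w_{ij}\mid i\text{ reached}\}$.

2° *Close* the open terminal $j$ for which $(\lambda_j,j)$ is lexicographically least.

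3° For each return arc $(j,i)$ with $i$ unreached, mark $i$ as reached and set $\rho_i=\lambda_j$.

Recording predecessors, we obtain a shortest path tree as well as the distances $\rho_i,\lambda_j$. The next lemma is the usual primal-dual step, arranged so that the support stays sparse.

**LEMMA 2.1.** *From a state at an integer $y<u$, its distances and a shortest path tree, one can compute $f(y+1)-f(y)$ and a state at $y+1$ in $O(m+n)$ operations. Moreover, $f$ is affine on $[y,y+1]$.*

*Proof.* Source 2 is reached, since $d-y>0$. Let $P$ be the tree path to it. Set $\rho_i=\max_j\lambda_j$ for the unreached sources, which ship nothing, and replace $(\alpha,\beta)$ by $(\alpha+\rho,\beta+\lambda)$. The new $w_{ij}$ are nonnegative. They vanish on $P$, and also on the support, because distances are constant on each of its components.

Form a path $P'$ from source 1 as follows. From the current node, walk inside the support forest to the last node of $P$ in the same component. Unless that node is source 2, take the next arc of $P$ and repeat. This takes $O(m+n)$ operations. The path $P'$ enters each component at most once, so its union with the support is a forest. All its arcs have zero reduced cost.

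For $0\le\theta\le1$, sending $\theta$ units along $P'$ keeps $x$ nonnegative, because $x$ is integral. It also preserves (2.1), so the result is optimal for $(\mathrm{TP}(y+\theta))$. Both assertions follow. □

Hence $F$ is concave between consecutive integers, and it has an integral global minimizer.

## 3. Simultaneous Searches

Suppose that $R$ reference searches are to be performed with the same matrix $(c_{ij})$. Each has its own potentials, satisfying $w_{ij}\ge0$, and its own set of $O(m+n)$ return arcs. Nothing else about states is used in this section.

Divide the terminals into consecutive groups of size $h$, the last possibly smaller. A *block query of width $h$* takes $z\in(\mathbb R\cup\{\infty\})^n$ and returns
$$\min_{j\in J}(c_{ij}+z_j)\qquad\text{for every source } i\text{ and every group }J.$$
A *transposed* query exchanges the roles of sources and terminals. Let $\tau(h)\ge1/h$ be such that $R$ queries of width $h$ and of the same type can be answered together in $O(Rmn\,\tau(h))$ operations.

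### 3.1. Short lists of candidate arcs

Fix one search and a positive integer $\sigma$, which will be the factor saved. Source $i$ orders the terminals lexicographically by $(c_{ij}-\beta_j,j)$, or equivalently by $(w_{ij},j)$. Denote this order by $\prec_i$.

We would like each source to use only its first few terminals. The obstacle is that closing a small set of terminals may use up the lists of all sources at once. We therefore first move such popular terminals into a common set $H$.

Let $X$ be a set of sources and $U$ a set of terminals. Below, "the first $K$" elements of a set means all of them if there are fewer than $K$.

**Procedure LIST$(X,U,h)$.** Put $K=2\lceil n/h^2\rceil$, $q=\lceil h^2/\sigma\rceil$ and $H=\emptyset$. If $X$ is empty, stop.

1° Draw $k$ uniformly from $\{0,\dots,q-1\}$. Repeat $k$ times: draw $i\in X$ uniformly and independently, and add to $H$ the first $K$ terminals of $U\setminus H$ under $\prec_i$.

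2° For each $i\in X$, let $L_i$ be the set of the first $K$ terminals of $U\setminus H$ under $\prec_i$. Return $H$ and the sets $L_i$.

**LEMMA 3.1.** *Suppose $\sigma\le h^2$ and $h^3\le\min\{m,n\}$.*

(a) *For each $i\in X$, we have $|H\cup L_i|\le8n/\sigma$.*

(b) *LIST needs one block query of width $h$ and $O(mn/h)$ other operations.*

(c) *Let $Z$ be a set of terminals fixed before the call. The expected number of $i\in X$ with $|L_i\cap Z|\ge K/2$ is at most $\sigma|X||Z|/n$.*

(d) *Let $i\in X$ and $\emptyset\ne U'\subseteq U$. If $|L_i\setminus U'|<K$, then the first element of $U'$ under $\prec_i$ lies in $H\cup L_i$.*

*Proof.* (a) We have $|H\cup L_i|\le qK\le(2h^2/\sigma)(4n/h^2)$.

(b) With linear-time selection, step 1° costs $O(qn)=O(h^2n)=O(mn/h)$. For step 2°, issue the query with $z_j=-\beta_j$ on $U\setminus H$ and $z_j=\infty$ elsewhere.

For a source $i$, compare the groups that meet $U\setminus H$ by their minima, breaking ties by group number. As the groups are consecutive, this is the $\prec_i$-order of their first elements in $U\setminus H$. So $L_i$ lies in the first $K$ groups. We select these groups and then select $L_i$ from their members, in $O(n/h+Kh)=O(n/h)$ operations.

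(c) Imagine that step 1° makes $q$ draws, producing $\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq H_q$. Let $L_i^k$ be the list that step 2° would form from $H_k$. Given $H_k$, the set $H_{k+1}\setminus H_k$ equals $L_i^k$ for a uniformly random $i\in X$. Therefore
$$\sum_{k=0}^{q-1}\frac1{|X|}\,\mathbb E\sum_{i\in X}|L_i^k\cap Z|=\mathbb E\,|H_q\cap Z|\le|Z|.$$
The procedure chooses $k$ uniformly and independently of the draws, so $\mathbb E\sum_i|L_i\cap Z|\le|X||Z|/q$. Divide by $K/2$ and use $qK/2\ge n/\sigma$.

(d) If $|L_i|<K$, then $H\cup L_i=U$. Otherwise $L_i$ contains an element of $U'$, and this element precedes every terminal of $U\setminus(H\cup L_i)$. □

### 3.2. Simulation of the reference search

Choose positive integers with
$$\sigma^3\le h^2,\qquad h\le h',\qquad h'^3\le\min\{m,n\}. \tag{3.1}$$
Divide the $n$ closings into *rounds* of $\Delta=\lceil n/h^2\rceil$ closings, and the rounds into *stages* of $\lceil h^2/\sigma^3\rceil$ rounds. The last round and the last stage may be shorter. There are at most $h^2$ rounds and at most $\sigma^3$ stages, and a stage closes at most $4n/\sigma^3$ terminals.

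We compute long lists once per stage. Sources whose long lists are running out receive short lists in every round. A source is scanned in full only if its short list also runs out.

The simulation keeps a tentative label and a predecessor for each open terminal. To *relax* an arc $(i,j)$ with $j$ open is to lower the label of $j$ to $\rho_i+w_{ij}$, if this is smaller, and to update its predecessor accordingly.

**Procedure SEARCH.** Initialize as in the reference search.

1° At the start of each stage, call LIST with all sources, the open terminals and width $h$. Denote the result by $H,(L_i)$. Here $K=2\Delta$.

2° At the start of each round, give every open terminal its exact label $\min\{\rho_i+w_{ij}\mid i\text{ reached}\}$ and a corresponding predecessor.

3° Next let $X$ be the set of sources $i$ for which at least $\Delta$ members of $L_i$ are closed. Call LIST with $X$, the open terminals and width $h'$. Denote the result by $H',(L'_i)$, and put $K'=2\lceil n/h'^2\rceil$. The set $X$ stays fixed during the round.

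4° For each closing of the round, choose the open terminal with least pair (label, index), and reach sources through its return arcs. For each newly reached $i$, relax its arcs to $H\cup L_i$ if $i\notin X$, and its arcs to $H'\cup L'_i$ if $i\in X$.

5° As soon as a source $i\in X$ has been reached in the current round and $K'$ members of $L'_i$ are closed, relax all arcs leaving $i$, once. Call this a *full scan*.

**LEMMA 3.2.** *For every outcome of the random choices, SEARCH closes the terminals in the same order, and with the same distances, as the reference search.*

*Proof.* Suppose the two searches agree so far, and let $j^*$ be the next terminal closed by the reference search. Every tentative label has the form $\rho_i+w_{ij}$ with $i$ reached, so it is at least $\lambda_j$. It suffices to show that the label of $j^*$ equals $\lambda_{j^*}$.

Let $i$ be a reached source with $\lambda_{j^*}=\rho_i+w_{ij^*}$. If $i$ was reached before the current round, step 2° gives the claim.

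Otherwise, note that $j^*$ is the first open terminal under $\prec_i$. Indeed, an open $j\prec_i j^*$ would satisfy
$$(\lambda_j,j)\le(\rho_i+w_{ij},j)<(\lambda_{j^*},j^*).$$
There are three cases.

- If $i\notin X$, fewer than $\Delta$ members of $L_i$ were closed when the round began, so fewer than $2\Delta=K$ are closed now. Lemma 3.1(d) gives $j^*\in H\cup L_i$.
- If $i\in X$ and fewer than $K'$ members of $L_i'$ are closed, the same lemma gives $j^*\in H'\cup L'_i$.
- Otherwise $i$ has had a full scan.

In each case $(i,j^*)$ has been relaxed. □

**PROPOSITION 3.3.** *Under (3.1), the distances and shortest path trees of all $R$ searches can be computed in an expected number of operations*
$$O\Big(Rmn\Big(\frac1\sigma+\sigma^3\tau(h)+h^2\tau(h')\Big)+Rn\log n\Big). \tag{3.2}$$

*Proof.* All searches have the same schedule of stages and rounds. We run them side by side and answer corresponding queries together. The following costs are per search.

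Step 1° costs $O(\sigma^3mn\,\tau(h))$ in total, by Lemma 3.1(b).

For step 2°, issue a transposed query of width $h'$, with $z_i=\rho_i+\alpha_i$ for reached sources and $z_i=\infty$ for the others. For each terminal, choose its best group and scan that group to find a predecessor. The work outside the query is $O(mn/h'+nh')=O(mn/h')$. Thus steps 2° and 3° cost $O(h^2mn\,\tau(h'))$ in total.

To count the closed members of the lists, store with each terminal the lists containing it. This work is proportional to the total length of the lists, and is covered by the costs above. So is building a Fibonacci heap [11] of the labels in each round. A relaxation then takes constant amortized time, and the closings take $O(n\log n)$ in total.

Each source is reached at most once. By Lemma 3.1(a), step 4° makes $O(mn/\sigma)$ relaxations.

It remains to count full scans. By Lemma 3.2, the set of terminals closed in a given stage or round does not depend on the random choices. Let $Z$ be the set closed in a stage. In any round of that stage, every $i\in X$ satisfies $|L_i\cap Z|\ge K/2$. Lemma 3.1(c) gives
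$$\mathbb E|X|\le\sigma m|Z|/n\le4m/\sigma^2 .$$
Let $Z'$ be the set closed in that round. A source that is fully scanned in the round satisfies $|L'_i\cap Z'|=K'$. Conditional on $X$, Lemma 3.1(c) bounds the expected number of such sources by $\sigma|X||Z'|/n$. The sets $Z'$ partition the terminals, so the expected number of full scans in the whole search is at most
$$\sum_{\text{rounds}}\sigma\cdot\frac{4m}{\sigma^2}\cdot\frac{|Z'|}{n}=\frac{4m}{\sigma}.$$
Each costs $O(n)$, which completes the proof. □

## 4. Solution Method for the Problem

### 4.1. Answering block queries

The min-plus product of matrices $A$ and $B$ has entries $\min_j(A_{ij}+B_{jr})$. Let $M(R,h)$ be the cost of such a product when $A$ is an $R\times h$ submatrix of $(c_{ij})$ or its transpose, and $B$ is an arbitrary $h\times R$ matrix. Infinite entries can be replaced by sufficiently large finite ones.

If $R,h\le\min\{m,n\}$, then $R$ block queries amount to $\lceil m/R\rceil\lceil n/h\rceil$ products of at most this size, and similarly for transposed queries. Hence
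$$\tau(h)=O\big(M(R,h)/(R^2h)\big). \tag{4.1}$$

We use two published results.

**(A)** (Williams [22]; deterministic version by Chan and Williams [6].) There is a constant $\kappa>0$ such that the min-plus product of real $R\times h$ and $h\times R$ matrices can be computed in $R^2(\log R)^{O(1)}$ operations whenever $h\le2^{\kappa\sqrt{\log R}}$. We may assume $\kappa\le1/3$.

**(B)** (Coppersmith [9]; see also [22].) The ordinary product of zero-one matrices of sizes $R\times h$ and $h\times R$ can be computed in $R^2(\log R)^{O(1)}$ operations whenever $h\le R^{0.17}$.

The next lemma is a standard bucketing argument (cf. Yuster [23]).

**LEMMA 4.1.** *If the $c_{ij}$ take $D$ distinct values and $hD\le R^{0.17}$, then $M(R,h)=\tilde O(R^2\sqrt{hD})$.*

*Proof.* Consider the $hD$ pairs $(j,v)$, where $j$ is an inner index and $v$ is a cost value. For each column $r$ of $B$, sort the pairs by $v+B_{jr}$. Cut the sorted sequence into $O(\sqrt{hD})$ buckets of $O(\sqrt{hD})$ pairs.

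For each bucket number, one zero-one product with inner dimension $hD$ tells us, for all $(i,r)$, whether that bucket of column $r$ contains a pair $(j,A_{ij})$. Compute these products by (B). The $(i,r)$ entry of the min-plus product is then found by scanning the first bucket that contains such a pair. □

### 4.2. Algorithm for the original problem

**Algorithm BPD** (batched primal-dual). Choose an integer $R$ with $2\le R\le\min\{m,n,C\}$.

*Phase I.* For $r=0,\dots,R-1$, compute a state and the value of $f$ at $y_r=\min\{\ell+r\lceil C/R\rceil,u\}$.

*Phase II.* Repeat the following $\lceil C/R\rceil$ times.

1° Perform the searches of the $R$ current states together, as in Section 3.

2° For each $r$ with $y_r<u$, apply Lemma 2.1, increase $y_r$ by one, and record $f(y_r)$.

*Phase III.* Find an integer $y^*\in[\ell,u]$ minimizing $F$. Solve $(\mathrm{TP}(y^*))$ and return its solution with $y^*$.

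**THEOREM 4.2.** *Let $2\le R\le\min\{m,n,C\}$. Algorithm BPD always returns a globally optimal solution of (TP). It uses $C+1$ evaluations of $g$ and an expected*
$$\tilde O(Cmn/\sigma)+O(R\,T(m,n))$$
*operations, where one can take:*

(a) *$\sigma=\lfloor2^{(\kappa/9)\sqrt{\log R}}\rfloor$ for arbitrary shipping costs;*

(b) *$\sigma=\lfloor R^{0.003}\rfloor$ if the shipping costs take at most $R^{0.01}$ distinct values;*

(c) *$\sigma=\lfloor R^{\varepsilon^2/36}\rfloor$ for arbitrary shipping costs, given an algorithm for $k\times k$ min-plus products that uses $O(k^{3-\varepsilon})$ operations, where $0<\varepsilon\le1$.*

*Proof.* Phases I and II compute $f$ at every integer of $[\ell,u]$, so correctness follows from Lemmas 2.1 and 3.2. Phases I and III solve $R+1$ transportation problems. Phase II performs $R\lceil C/R\rceil\le2C$ searches. By Proposition 3.3, it suffices to satisfy (3.1) with
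$$\sigma^3\tau(h)+h^2\tau(h')=\tilde O(1/\sigma). \tag{4.2}$$

(a) Take $h=\sigma^4$ and $h'=\sigma^9$. Then $h'\le2^{\kappa\sqrt{\log R}}$ and $h'^3\le R$, so (3.1) holds. By (A) and (4.1), $\tau(h)=\tilde O(\sigma^{-4})$ and $\tau(h')=\tilde O(\sigma^{-9})$. This gives (4.2).

(b) Let $D$ be the number of cost values, and take $h=D\sigma^8$ and $h'=D^5\sigma^{34}$. Then $h'D\le R^{0.162}$, so (3.1) holds and Lemma 4.1 applies to both widths. It gives $\tau(h)=\tilde O(\sigma^{-4})$ and $\tau(h')=\tilde O(D^{-2}\sigma^{-17})$, and hence (4.2).

(c) Take $h=\lfloor R^{\varepsilon/9}\rfloor$ and $h'=\lfloor R^{1/3}\rfloor$. Since $\sigma^4\le h\le h'$, (3.1) holds. Splitting a thin product into square ones gives $\tau(h)=O(h^{-\varepsilon})$, and likewise for $h'$. The two terms of (4.2) are $O(R^{-\varepsilon^2/36})$ and $O(R^{-\varepsilon/9})$. □

To bound the term $R\,T(m,n)$, let $m=\Theta(n)$. Orlin's algorithm [15] solves a transportation problem in $O(n^3\log n)$ operations. For integer data bounded by $W$, the algorithms of [3, 7] solve it in $n^{2+o(1)}\operatorname{polylog}W$ operations.

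An optimal flow can be turned into a state within the same expected bounds. Cycles in its support have zero cost, and they are cancelled in $\tilde O(n^2)$ operations with dynamic trees [16]. Potentials are residual distances from an added root. They are computed by the Bellman-Ford method in the first case, and by the near-linear Las Vegas algorithm of [2] in the second.

**COROLLARY 4.3.** *Fix $0<\delta\le1$ and let $m=\Theta(n)$. Suppose that $C\ge n^{1+\delta}$, or that $C\ge n^\delta$ and the $a_i,b_j,c_{ij}$ are polynomially bounded in $n$. Then (TP) can be solved with $C+1$ evaluations of $g$ and an expected total of*
$$Cn^2/2^{\Omega(\sqrt{\log n})}$$
*operations. The bound becomes $Cn^{2-\Omega(1)}$ if, in addition, the $c_{ij}$ take at most $n^{\delta/200}$ distinct values or the hypothesis of Theorem 4.2(c) holds.*

*Proof.* Take $R=\lceil n^{\delta/2}\rceil$. In either case $R\,T(m,n)\le Cn^{2-\delta/2+o(1)}$. The factor $\sigma$ absorbs the logarithmic factors in Theorem 4.2. □

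### 4.3. Equivalence with min-plus products

We next show that a polynomial saving for general costs requires fast min-plus products. Call an algorithm *truly subcubic* if it takes $O(k^{3-\varepsilon}\operatorname{polylog}W)$ time for some $\varepsilon>0$, on integer inputs of absolute value at most $W$. In this subsection, algorithms may be randomized with bounded error.

Vassilevska Williams and Williams [21] proved that a truly subcubic algorithm for detecting a triangle of negative weight in a $k$-node graph yields one for $k\times k$ min-plus products. Our construction combines the back-and-forth flow of Zadeh [24] with the node-by-node triangle testing used in lower bounds for dynamic problems [1].

**THEOREM 4.4.** *The following statements are equivalent.*

(i) *Min-plus products of $k\times k$ integer matrices have a truly subcubic algorithm.*

(ii) *Instances of (TP) with $m,n,C\le k$ and a concave quadratic $g$ with integer coefficients have a truly subcubic algorithm.*

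*Proof.* Assume (i). Add empty warehouses and terminals so that $m=n=k$. If $C<\sqrt k$, solve $(\mathrm{TP}(y))$ separately for every integer $y$, in $k^{2.5+o(1)}\operatorname{polylog}W$ time. Otherwise apply the proof of Theorem 4.2(c) with $R=\lfloor\sqrt k\rfloor$.

The numbers in the products remain small. Normalize $\alpha_1=0$. The initial potentials are $O(kW)$ in absolute value. Each $\alpha_i+\rho_i$ for a reached source, and each updated $\beta_j$, is the cost of a simple residual path. So all finite query entries are integers of absolute value $O(kW)$. If the product algorithm can err, repeat it $O(\log k)$ times and take majorities. This proves (ii).

Assume (ii). By taking three copies of the nodes and giving missing edges a large weight, it suffices to decide whether $\min_a\theta_a<0$, where
$$\theta_a=\min_{b,c}\,(P_{ab}+Q_{bc}+S_{ca}),\qquad a=1,\dots,k,$$
and $P,Q,S$ are $k\times k$ matrices with integer entries in $[-W,W]$.

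Put $\Lambda=6kW+1$. Build an acyclic network with nodes $s,t$ and $6k$ inner nodes: entrances $e_1,\dots,e_{2k}$, exits $o_1,\dots,o_{2k}$, and nodes $v_b,v'_c$ for $1\le b,c\le k$. Its arcs are:

- $s\to e_i$ and $o_i\to t$, each of cost $i\Lambda$;
- $e_{2a-1}\to o_{2a}$ and $e_{2a}\to o_{2a-1}$, each of cost zero;
- $e_{2a-1}\to v_b$, $v_b\to v'_c$ and $v'_c\to o_{2a-1}$, of costs $P_{ab}$, $Q_{bc}$ and $S_{ca}$.

Consider a cheapest system of $y\le2k$ internally disjoint paths from $s$ to $t$. In any system, arcs of the third kind contribute at most $3kW$ in absolute value. The first $y$ entrances can be joined to the first $y$ exits, as follows. For each $a$ with $2a\le y$, the two zero-cost arcs are forced. If $y=2a-1$, the one remaining path runs from $e_{2a-1}$ to $o_{2a-1}$, at least cost $\theta_a$. Any other choice of entrances and exits pays at least $\Lambda>6kW$ more on arcs of the first kind, so it is not optimal. The optimal cost is therefore
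$$\Lambda y(y+1)+\begin{cases}\theta_a,&y=2a-1,\\0,&y\text{ even.}\end{cases} \tag{4.3}$$

Now represent each inner node by a warehouse of supply 1 and a terminal of demand 1, joined at zero cost. Let $s$ be factory 1. Let $t$ be a terminal of demand $2k$, which factory 2 serves at zero cost. Both factories have capacity $2k$. Each arc becomes a route from the source representing its tail to the terminal representing its head. All other routes get a prohibitive cost, polynomial in $k$ and $W$.

Integral solutions of $(\mathrm{TP}(y))$ that avoid these other routes are exactly the path systems above. Thus $f(y)$ is given by (4.3) at integers. Adding $W$ to every $c_{ij}$ makes the costs nonnegative and changes $f$ by a known constant. Finally let
$$g(y_1,y_2)=\Lambda\big((4k+1)(y_1+y_2)-y_1(y_1+1)\big).$$
This function is concave, and it is nondecreasing on $[0,2k]^2$. Since $y_1+y_2=2k$, the optimal value of (TP) is a known constant plus $\min\{0,\theta_1,\dots,\theta_k\}$. The instance has $m,n,C=O(k)$, so (i) follows from [21]. □

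## 5. A Minimum Concave-Cost Flow Problem

Consider a feasible capacitated flow problem with $k$ nodes, no parallel arcs, and integer supplies, capacities and linear costs. One arc $(v,w)$ has a concave cost instead of a linear one. Let $[\ell,u]$ be the range of feasible flows on this arc, and put $C=u-\ell$.

Kuno and Utsunomiya reduce this problem to (TP) by creating a terminal for each arc. For a dense network that instance is very unbalanced, so we apply Section 3 directly.

**THEOREM 5.1.** *Fix $0<\delta\le1$. If the integer data are polynomially bounded in $k$ and $C\ge k^\delta$, a globally optimal flow can be found with $C+1$ evaluations of the concave cost and an expected $Ck^2/2^{\Omega(\sqrt{\log k})}$ operations.*

*Proof.* Two linear flow problems give $\ell$ and $u$. Regard the flow $y$ on $(v,w)$ as an extra supply at $w$ and an extra demand at $v$, and delete the arc. From an integral optimal flow at an integer $y<u$, augmenting along a shortest residual path from $w$ to $v$ gives optimal flows throughout $[y,y+1]$. So it again suffices to compute the optimal linear cost at every integer $y$.

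For a flow $x$, let $A^x_{ij}$ be the least cost of a residual arc from $i$ to $j$, and put $A^x_{ii}=0$. If there is no such arc, use the value $2kW+1$, where $W$ bounds the absolute costs. These artificial entries create no negative cycle, and no shortest path from $w$ to $v$ uses them when $y<u$.

Given feasible node potentials $\alpha=\beta$, Dijkstra's algorithm is a reference search with matrix $A^x$. Every node acts as both a source and a terminal, the return arcs are $(j,j)$, and the search starts at $w$. After an augmentation, adding the distances to the potentials keeps them feasible.

Put $R=\lfloor k^{\delta/4}\rfloor$ and cut $[\ell,u]$ into $O(C/R^2)$ segments of length at most $R^2$. We cover a segment by $R$ simultaneous runs of at most $R$ unit augmentations each.

Let $x^0$ be an integral optimal flow at the left end of the segment. For each run, compute an integral optimal starting flow $x$ by [3]. View $x-x^0$ as a flow in the residual network of $x^0$, and cancel its directed cycles in $\tilde O(k^2)$ operations [16]. These cycles have nonnegative cost, so the resulting starting flow is still optimal. Its difference from $x^0$ is an integral acyclic flow of value at most $R^2$, which uses at most $R^2k$ arcs. Compute potentials by [2], and store the matrix of the run. Over all segments, these preparations cost $Ck^{2+o(1)}/R$.

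Each augmentation changes fewer than $k$ arcs. Hence, throughout the segment, the matrix of every run differs from $A^{x^0}$ in $O(R^2k)$ known entries.

SEARCH accesses its matrix only through single entries and block queries. We answer the queries of all runs together for the common matrix $A^{x^0}$. In each run we then recompute directly every group minimum that involves a changed entry.

Use the parameters of Theorem 4.2(a). A search makes $O(h^2)$ queries, so its repairs cost
$$O(h^2\cdot R^2k\cdot h')=O(R^3k)=O(k^{7/4}).$$
By Proposition 3.3, the remaining expected cost is $\tilde O(k^2/\sigma)$ per search. There are $O(C)$ searches and $\sigma=2^{\Omega(\sqrt{\log k})}$, which proves the bound. □

**REMARK.** The proof computes the whole parametric cost function. In particular, for an $n\times n$ matrix of polynomially bounded integers, the minimum costs of assignments of all cardinalities $1,\dots,n$ can be computed in expected time $n^3/2^{\Omega(\sqrt{\log n})}$. Successive shortest paths take $O(n^3)$. □

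## 6. Concluding Remarks

Under the conditions of Corollary 4.3, the bound $O(Cn^2)$ of [13] improves by more than any power of $\log n$, for every concave production cost. The saving that we prove unconditionally for general shipping costs is still smaller than any power of $n$. Theorem 4.2(c) converts any truly subcubic min-plus algorithm into a polynomial saving. Theorem 4.4 shows that such an algorithm is also necessary when $m$, $n$ and $C$ are of the same order.

The result is asymptotic. It relies on fast rectangular matrix multiplication, and we make no claim about practical performance. For very unbalanced instances, the techniques of [4, 19] remain preferable. We do not know whether their cost per augmentation can be reduced in the same way, or whether procedure LIST can be made deterministic.
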